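# The gain from potential splitting in Hamiltonian Monte Carlo: sharp step sizes for Dyson's log-gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting Hamiltonian Monte Carlo (SHMC) integrates a smoothed potential and leaves the singular remainder to the Metropolis test. We determine how much larger a time step this permits. Consider the log-gas of $N$ particles with Dyson index $\beta\le 3$, in equilibrium and with spacings of order one. Without splitting, the rejection probability over a fixed integration time vanishes for steps polynomially smaller than $N^{-1/\beta}$, and does not vanish for polynomially larger ones. With a smooth short-range splitting, the threshold becomes $N^{-1/(\beta+1)}$, for trajectories of any polynomial length. No other splitting improves this exponent. For $\beta=1$, the number of force evaluations per unit time thus falls from $N^{1+o(1)}$ to $N^{1/2+o(1)}$.

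## 1 Introduction

Hamiltonian Monte Carlo (HMC) [9, 15] is a standard sampler for Gibbs distributions in high dimension. Part of its appeal is a scaling law: for a product of $N$ smooth densities, a leapfrog step of order $N^{-1/4}$ keeps the rejection probability under control [3]. Many-body systems, however, are not products, and their interactions are often singular. A basic example is Dyson's log-gas $\pi\propto e^{-U}$ on $\mathbb R^N$, where

$$
U(x)=\sum_{i=1}^N NV(x_i/N)-\beta\sum_{i<j}\log|x_i-x_j|. \tag{1.1}
$$

Here $\beta>0$ is the Dyson index, and typical spacings are of order one.

For such systems Li, Liu and Peng [13], building on [14], proposed to write $U=U_1+U_2$, with $U_1$ nonstiff and $U_2$ of short range. The dynamics uses $U_1$, and $U_2$ enters only the Metropolis test. Their experiments include (1.1) with $\beta=1$, for which they expect standard HMC to fail. In contrast, Chafaï and Ferré [6] report that unsplit HMC works well on log-gases, and estimate its cost from the $N^{-1/4}$ law. Neither paper analyses the effect of the singularity.

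We ask what the splitting gains, and whether a better splitting could gain more. For a step $h=N^{-\alpha}$, the answers are as follows.

(a) With a smooth cutoff, the rejection probability vanishes when $\alpha>\max\{1/4,1/(\beta+1)\}$, even for polynomially long trajectories.

(b) When $\alpha<1/(\beta+1)$, it does not vanish for any choice of $U_1$.

(c) Without splitting, for $\beta\le3$ and a fixed integration time, the threshold is $\alpha=1/\beta$.

The existing theory does not cover these regimes. Scaling results such as [3, 8] concern smooth targets, and the anomalous exponents of [17] concern random walk and Langevin proposals for rough product targets. The closest acceptance estimate we know for non-product targets is that of Chen, Gatmiry and Jiang [7, Lemma 3]. It needs a bounded Hessian, and its step size must shrink as the trajectory grows longer. Our target has an unbounded Hessian, and the step in (a) does not depend on the trajectory length.

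Several of our tools are borrowed. Modified Hamiltonians are classical [2, 11]. They are used for HMC in [12], and approximate invariants are estimated under a many-particle Gibbs measure in [5]. The propagation of approximate stationarity by induction on the leapfrog steps appears in [7]. The scale $N^{-1/(\beta+1)}$ is known as that of the smallest gap in several ensembles [1, 10]. We prove the gap estimates we need for all $\beta>0$.

Section 2 describes the algorithm. Section 3 states and proves the results, and Section 4 gives examples. Two equilibrium lemmas are proved in the appendix.

## 2 The splitting Hamiltonian Monte Carlo method for the log-gas

Let $H=U+|p|^2/2$, $H_1=U_1+|p|^2/2$ and $\mu=Z^{-1}e^{-H}$. The leapfrog map $\Psi$ acts on $z=(x,p)$ by

$$
p\leftarrow p-\tfrac h2\nabla U_1(x),\qquad x\leftarrow x+hp,\qquad p\leftarrow p-\tfrac h2\nabla U_1(x).
$$

We call these three segments in phase space the *polygon* of $z$. For any measurable force, $\Psi$ is reversible and preserves volume.

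**Algorithm 1** (one iteration of SHMC).

1. Draw $p\sim\mathcal N(0,I_N)$ and set $z=(x,p)$.
2. Compute $z^*=\Psi^Lz$.
3. Accept its position with probability $\min\{1,e^{-\Delta H}\}$, where $\Delta H=H(z^*)-H(z)=\Delta U_2+\Delta H_1$.

The choice $U_1=U$ is standard HMC. To define our splitting, fix an even function $\chi\in C^\infty(\mathbb R)$ with $\chi(s)=-\log|s|$ for $|s|\ge1$ and $\chi\ge0$ on $[-1,1]$. For a cutoff $a>0$, set

$$
U_1(x)=\sum_iNV(x_i/N)+\sum_{i<j}\phi_a(x_j-x_i),\qquad \phi_a(r)=\beta\big(\chi(r/a)-\log a\big). \tag{2.1}
$$

Then $U_2=0$ unless two particles are closer than $a$.

By volume preservation, the rejection probability in equilibrium is

$$
R(L)=1-\int\min\{\mu(z),\mu(\Psi^Lz)\}\,dz=\|\mu-\Psi^L_\#\mu\|_{\rm TV}.
$$

Special values of $L$ can be misleading, since a harmonic $U_1$ may give $\Psi^L=\mathrm{id}$. We therefore also consider $\bar R(T)$, the average of $R(L)$ over $1\le L\le M:=\lfloor T/h\rfloor$. The triangle inequality gives $R(L_0)\le R(L)+R(L+L_0)$. Summing over $L\le M-L_0$ yields

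$$
\bar R(T)\ge\tfrac12\,(1-L_0/M)\,R(L_0). \tag{2.2}
$$

**Remark 2.1.** We move all particles together and use exact forces. The single-particle and random batch variants of [13] are not studied here. The test in [13] also omits $\Delta H_1$, which we keep so that $\pi$ is exactly invariant. Theorem 3.1 controls $\Delta U_2$ and $\Delta H_1$ separately, so it applies to both tests.

## 3 Theoretical properties of HMC and SHMC

### 3.1 Benefits of the splitting

We begin with a heuristic. Small gaps have density of order $r^\beta$. At a given instant there are therefore about $Nh^{\beta+1}$ pairs within distance $h$. Each such encounter lasts for a time of order $h$, so about $Nh^\beta$ of them occur per unit time.

Unsplit leapfrog makes an energy error of order one in each encounter, and this error remains afterwards. It thus needs $Nh^\beta\ll1$. With a cutoff slightly larger than $h$, every encounter is integrated accurately. The force is wrong during the encounter, but it is conservative and leaves no energy error behind. Only encounters in progress at the two endpoints matter, and the condition becomes $Nh^{\beta+1}\ll1$.

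### 3.2 Main results and equilibrium estimates

**Assumption 3.1.** $V\in C^\infty(\mathbb R)$ satisfies $\inf V''>0$, and each derivative of order at least two is bounded. After adding a constant, $V\ge1$.

Throughout, $h=N^{-\alpha}$ with $\alpha>0$ fixed, and $N$ is large. Constants $c,C>0$ do not depend on $N$. Put

$$
\alpha_\beta=\max\Big\{\frac14,\frac1{\beta+1}\Big\}.
$$

**Theorem 3.1 (smooth splitting).** *Let $\alpha>\alpha_\beta$, and use (2.1) with $a=N^{-\gamma}$, where $1/(\beta+1)<\gamma<\alpha$. There is $c>0$ such that, for every $D$, all large $N$ and all $L\le N^D$,*

$$
\mu\big(\Delta U_2=0,\ |\Delta H_1|\le N^{-c}\big)\ge1-N^{-c}.
$$

*In particular, $R(L)\le2N^{-c}$.*

**Theorem 3.2 (arbitrary splittings).** *Let $\alpha<1/(\beta+1)$, and replace $\nabla U_1$ by any measurable vector field, possibly depending on $N$ and $h$. Then $R(1)\to1$, and $\liminf\bar R(T_N)\ge1/2$ for every sequence $T_N\ge1$.*

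**Theorem 3.3 (no splitting).** *Let $U_1=U$.*

*(i) If $\tau\ge0$ and $\alpha>\max\{1/4,(1+\tau)/\beta\}$, then $\max_{Lh\le N^\tau}R(L)\to0$.*

*(ii) If $\alpha_\beta<\alpha<1/\beta$, or if $\alpha=1/(\beta+1)$, then $\liminf\bar R(T_N)>0$ for every sequence $T_N\ge1$.*

For $\beta\le3$, Theorems 3.2 and 3.3(ii) together cover every $\alpha<1/\beta$. Both thresholds are therefore sharp in this range.

For a pair $e=(i,j)$, write $r_e=x_j-x_i$ and $v_e=p_j-p_i$. Define

$$
\Lambda=1+\max_i|p_i|+\max_i\frac{|x_i|}N+\max_i\sum_j\frac1{1+|x_i-x_j|}.
$$

We write $X\prec A$ if $\|X\|_{L^q}\le C_{q,\epsilon}N^\epsilon A$ for all $q<\infty$ and $\epsilon>0$. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *Let $0\le b\le1$, and let $W$ be even with $|r|^\beta\le W(r)\le\max(|r|,b)^\beta$. Replace each factor $|r_e|^\beta$ in $\mu$ by $W(r_e)$, and normalize. The following hold uniformly in $b$ and $W$.*

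*(a) If $F\ge0$ depends only on the particles in a set $I$, and $g\ge0$ is even and supported in $[-1,1]$, then*

$$
\mathbb E\Big[F\sum_{e\not\subset I}g(r_e)\Big]\le CN\,\mathbb E[F]\int g(r)\max(|r|,b)^\beta\,dr.
$$

*(b) We have $\Lambda\prec1$, and $\max_i|x_i|\le CN$ with probability tending to one.*

**Lemma 3.2.** *The following hold under $\mu$.*

*(a) Fix $0<\xi_1<\xi_2$ and let $d=d_N\to0$. The expected number of pairs with $|r_e|/h\in[\xi_1,\xi_2]$ and no third particle within distance $d$ is at least $cNh^{\beta+1}$.*

*(b) If $Nh^{\beta+1}\to\infty$, then with probability tending to one there are at least $cNh^{\beta+1}$ disjoint pairs with $|r_e|\le h$.*

### 3.3 Error estimates with splitting

We first describe the terms in the expansion of the energy error. Take a finite tree with at least one edge. Place $p$ at some of its leaves, and $\nabla^m\Phi$ at every other vertex, where $m$ is the degree of that vertex. Contracting along the edges gives a *tree function* of the potential $\Phi$. Its *order* is the total number of derivatives of $\Phi$. The tree functions of orders two and three are

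$$
\nabla^2\Phi(p,p),\quad|\nabla\Phi|^2;\qquad\nabla^3\Phi(p,p,p),\quad\nabla^2\Phi(p,\nabla\Phi). \tag{3.1}
$$

The operators $p\cdot\nabla_x$ and $\nabla\Phi\cdot\nabla_p$ raise the order by one.

We use the following consequence of the Baker–Campbell–Hausdorff formula [11, Section IX.4]. Leapfrog for $H_\Phi=\Phi+|p|^2/2$ conserves a formal series $H_\Phi+h^2H^{(2)}+h^4H^{(4)}+\cdots$. Each $H^{(j)}$ is a universal combination of $j$-fold Poisson brackets of $\Phi$ and $|p|^2/2$, and hence of tree functions of order $j$.

Let $\tilde H_\Phi$ be the truncation at order $k\ge4$. Taylor's formula along the three segments of the polygon gives

$$
H_\Phi\circ\Psi-H_\Phi=h^3\mathcal T_3+h^4[\mathcal T_4],\qquad
\tilde H_\Phi\circ\Psi-\tilde H_\Phi=h^{k+1}[\mathcal T_{k+1}], \tag{3.2}
$$

provided $\Phi$ is smooth along the polygon. Here $\mathcal T_3$ is a universal combination of tree functions of order three. The symbol $[\mathcal T_j]$ denotes a finite sum of integrals of tree functions of order $j$ along the polygon, against universal finite signed measures.

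In this subsection $U_1$ is given by (2.1). Put

$$
Y=N+\sum_{i<j}\big((x_j-x_i)^2+a^2\big)^{-2},\qquad u_e=\frac{h(1+|v_e|)}{|r_e|}.
$$

**Lemma 3.3.** *Let $\mathcal T^\Phi$ be a tree function of order $j$.*

*(a) If $j\ge4$, then $|\mathcal T^{U_1}|\le C\Lambda^Ca^{4-j}Y$.*

*(b) Suppose that all pairs other than $e$ are at least $a$ apart. Let $\mathcal T^e$ be the tree function of the potential $-\beta\log|r_e|$ alone. Then $h^j|\mathcal T^e|\le Cu_e^j$, and*

$$
h^j\,|\mathcal T^U-\mathcal T^{U_1}-\mathcal T^e|\le C\Lambda^C\sum_{m=0}^{j-1}u_e^m(h/a)^{j-m}.
$$

*Proof.* Call a pair or a single index a *label*. Let $\mathbf n_e$ be the corresponding difference of coordinate vectors, or coordinate vector. For $m\ge1$,

$$
\nabla^mU_1=\sum_ec_{e,m}\mathbf n_e^{\otimes m},\qquad|c_{e,m}|\le C\kappa_e\sigma_e^m.
$$

For pairs we take $\kappa_e=(1+|r_e|)^{-1}$ and $\sigma_e=1+(|r_e|+a)^{-1}$. For single indices we take $\kappa_e=\Lambda$ and $\sigma_e=1$.

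Expand the tree function as a sum over labellings of its potential vertices. A term vanishes unless adjacent vertices have intersecting labels. The sum of $\kappa_{e'}$ over the labels that meet a given label is at most $C\Lambda$. Each momentum leaf contributes at most $2\Lambda$.

Bound the product of the $\sigma$ factors by the $j$th power of the largest one. Root the tree at that vertex and sum over the other labels. This gives $C\Lambda^C\sum_e\kappa_e\sigma_e^j$, which implies (a).

For (b), the labellings that avoid $e$ cancel between $U$ and $U_1$. The labelling of $\mathcal T^U$ by $e$ alone is $\mathcal T^e$, and it has at most $j$ momentum leaves. In any other labelling of $\mathcal T^U$, the vertices labelled $e$ have total degree $m<j$ and contribute $C|r_e|^{-m}$. Rooting at one of them, the remaining sum is at most $C\Lambda^Ca^{m-j}$. In the same way, the labellings of $\mathcal T^{U_1}$ that contain $e$ sum to at most $C\Lambda^Ca^{-j}$. ∎

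The potential $\phi_a$ is not convex, so we prove concentration under a comparison measure. Let $b=5a$. Set $\hat\phi(r)=-\beta\log|r|$ for $|r|\ge b$, and

$$
\hat\phi(r)=\beta\Big(-\log b+(1-|r|/b)+\tfrac12(1-|r|/b)^2\Big)\quad\text{for }|r|\le b.
$$

Let $\nu$ be the phase-space Gibbs measure with pair potential $\hat\phi$. Lemma 3.1 applies with $W=e^{-\hat\phi}$. Since $\log5>3/2$, we also have $\hat\phi\le\phi_a$.

If $\gamma>1/(\beta+1)$, the $\nu$-probability of a pair within distance $b$ is $O(Na^{\beta+1})=o(1)$. The normalizing constant of $\nu$ is therefore at most $2Z$, and

$$
\mu\le2\nu,\qquad Z^{-1}e^{-H_1}\le2\nu. \tag{3.3}
$$

**Lemma 3.4.** *Let $\alpha,\gamma$ be as in Theorem 3.1, let $0<\delta\le\min\{\alpha-\gamma,\alpha-1/4\}$, and let $\eta>0$. Let $\mathcal G$ be the set where*

$$
\Lambda\le N^\eta,\qquad h^4Y\le N^{-3\delta},\qquad h^j|\mathcal T-\mathbb E_\nu\mathcal T|\le N^{-\delta}
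$$

*for each of the four functions $\mathcal T$ in (3.1), with $\Phi=U_1$ and $j$ its order. Then $\nu(\mathcal G^c)=O(N^{-D})$ for every $D$.*

*Proof.* On the chamber $x_1<\dots<x_N$, the potential of $\nu$ has Hessian $\sum_e\omega_e\mathbf n_e\otimes\mathbf n_e$. Here $\omega_e=\beta\max(|r_e|,b)^{-2}$ for pairs, and $\omega_i=V''(x_i/N)/N$.

For a density $e^{-\Phi}$ on a convex set with $\nabla^2\Phi>0$, the Brascamp–Lieb inequality [4] states that $\operatorname{Var}F\le\mathbb E\langle\nabla F,(\nabla^2\Phi)^{-1}\nabla F\rangle$. Let $F(x)$ be symmetric, with $\nabla F=\sum_ef_e\mathbf n_e$. Cauchy–Schwarz then gives $\operatorname{Var}_\nu F\le\mathbb E_\nu\Gamma$, where $\Gamma=\sum_ef_e^2/\omega_e$. Applying this to $|F-\mathbb EF|^{q/2}$, with Hölder's inequality and induction over $q=2,4,8,\dots$, yields

$$
\|F-\mathbb EF\|_q\le C_q\|\Gamma^{1/2}\|_q. \tag{3.4}
$$

The same inequality holds in $p$, given $x$, with $\Gamma=|\nabla_pF|^2$.

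For $F=Y$, differentiation gives $\Gamma\le Ca^{-4}Y$. By Lemma 3.1 and $Na^{\beta+1}\le1$,

$$
\mathbb EY\le CN\,\mathbb E\Lambda+CN\int_0^1(r+a)^{\beta-4}dr\prec N+a^{-4}.
$$

Thus $\|Y\|_q\le\mathbb EY+C_qa^{-2}\|Y\|_q^{1/2}$, and so $h^4Y\prec Nh^4+(h/a)^4\le2N^{-4\delta}$.

For $F=\operatorname{tr}\nabla^2U_1$ we have $\Gamma\le CY$. For $F=|\nabla U_1|^2$, the bound $|c_{e,2}|\le C\omega_e$ and the proof of Lemma 3.3(a) give

$$
\Gamma\le C\sum_e\omega_e(\mathbf n_e\cdot\nabla U_1)^2\le C\Lambda^CY.
$$

The three functions in (3.1) that involve $p$ have conditional means $\operatorname{tr}\nabla^2U_1$, $0$ and $0$. For each of them, $|\nabla_p\mathcal T|^2$ is a multiple of a tree function of order $2j$.

By (3.4) and Lemma 3.3(a), we obtain $h^j(\mathcal T-\mathbb E\mathcal T)\prec N^{-2\delta}$ in all four cases. Markov's inequality with high moments finishes the proof. ∎

*Proof of Theorem 3.1.* Choose $k$ with $(k-2)\delta\ge D$. Then choose $\eta<\delta/4$ so small that the powers $\Lambda^C$ in Lemma 3.3, for orders up to $k+1$, are at most $N^{\delta/4}$ on $\mathcal G$.

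**Step 1 — One leapfrog step.** Let $z\in\mathcal G$. Since $\|\nabla U_1\|_\infty\le C\Lambda/a$, each momentum changes by $o(1)$ along the polygon, and each position by $o(a)$. Hence $\Lambda$ and $Y$ change by bounded factors. Put $m_N=h^2\mathbb E_\nu H^{(2)}$. By (3.2) and Lemma 3.3(a), on $\mathcal G$ we have

$$
|\tilde H_1-H_1-m_N|+|H_1\circ\Psi-H_1|\le CN^{-\delta},\qquad
|\tilde H_1\circ\Psi-\tilde H_1|\le CN^{-(k-1)\delta}. \tag{3.5}
$$

**Step 2 — The whole trajectory.** Write $z_\ell=\Psi^\ell z_0$. Let $\Omega_\ell$ be the event that $z_0$ has no pair within distance $a$ and that $z_0,\dots,z_{\ell-1}\in\mathcal G$. On $\Omega_\ell$, use the near conservation of $\tilde H_1$ up to step $\ell-1$, and the one-step bound for the last step. This gives

$$
|H_1(z_\ell)-H_1(z_0)|\le CN^{-\delta},\qquad\ell\le N^D.
$$

Since $H(z_0)=H_1(z_0)$, (3.3) gives $\mu(z_0)\le3\nu(z_\ell)$. By volume preservation,

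$$
\mu(\Omega_\ell\cap\{z_\ell\in A\})\le3\nu(A)\quad\text{for every }A. \tag{3.6}
$$

Taking $A=\mathcal G^c$ and summing over $\ell$ gives $\mu(\Omega_L^c)\le CNa^{\beta+1}+3L\nu(\mathcal G^c)$. Next take for $A$ the set of states with a pair within distance $a$. It follows that $\Delta U_2=0$ outside a further event of probability $CNa^{\beta+1}$. All these probabilities are polynomially small. ∎

### 3.4 A lower bound for arbitrary splittings

*Proof of Theorem 3.2.* Choose $\zeta$ with $1/(\beta+1)<\zeta<1-\alpha\beta$, and let $\epsilon=N^{-\zeta}<h$. Let $E$ be the set of configurations that have at least $n=cNh^{\beta+1}$ disjoint pairs within distance $h$, but no pair within distance $\epsilon$. Lemmas 3.1(a) and 3.2(b) give $\pi(E)\to1$.

Given $x$, the position after one step is $y\sim\mathcal N(m,h^2I_N)$ for some $m$. We show that $\mathbb P(y\in E)\to0$ uniformly in $m$.

Reveal $y_1,y_2,\dots$ in order. Let $A_i$ be the event that $y_i$ is within $h$ of an earlier point, and $B_i$ the event that it is within $\epsilon$ of one. Tile the line by intervals $J$ of length $h$. Those farther than $3h\sqrt{\log N}$ from $m_i$ have total probability at most $N^{-2}$.

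For each remaining $J$ within distance $h$ of an earlier point, choose such a point $y_J$. The density of $y_i$ varies by a factor at most $e^{C\sqrt{\log N}}$ on the fivefold enlargement of $J$. The intervals $[y_J-\epsilon,y_J+\epsilon]$ lie in these enlargements, and so have bounded overlap. Therefore

$$
\mathbb P(A_i\mid y_{<i})\le K\,\mathbb P(B_i\mid y_{<i})+N^{-2},\qquad K=(h/\epsilon)\,e^{C\sqrt{\log N}}.
$$

On $E$, at least $n$ of the $A_i$ occur and none of the $B_i$ does. Hence

$$
n\,\mathbb P(y\in E)\le\sum_i\mathbb P(A_i\cap B_1^c\cap\dots\cap B_{i-1}^c)\le K+1.
$$

Since $K/n=N^{-(1-\alpha\beta-\zeta)+o(1)}\to0$, we obtain $R(1)\to1$. The last claim follows from (2.2). ∎

### 3.5 Error estimates without splitting

From now on $\Psi$ is the leapfrog map of $U$. The potential (2.1) serves only for comparison.

*Proof of Theorem 3.3(i).* Choose $\gamma\in(1/(\beta+1),\alpha)$ so close to $\alpha$ that $(N^\tau/h)Na^{\beta+1}\to0$. By (3.6) and a union bound, with probability tending to one the split trajectory has no pair within distance $a$ at any step $\ell\le N^\tau/h$. It then coincides with the unsplit trajectory, and Theorem 3.1 applies. ∎

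*Proof of Theorem 3.3(ii).* First let $\alpha=1/(\beta+1)$. Count the pairs with $|r_e|\in[h,2h]$ and no third particle within $\sqrt h$. By Lemmas 3.2(a) and 3.1(a), this count has mean at least $c$ and bounded second moment. Thus, with probability at least $c$, there is such a pair and the position terms in $\Lambda$ are at most $h^{-1/4}$.

Given such an $x$, the separation of that pair after one step is Gaussian, with mean $O(h)$ and variance $2h^2$. It lies in $[-\epsilon h,\epsilon h]$ with probability at least $c\epsilon$. Under $\pi$, a gap this small has probability at most $C\epsilon^{\beta+1}$. A small fixed $\epsilon$ gives $R(1)\ge c$, and (2.2) applies.

Now let $\alpha_\beta<\alpha<1/\beta$. We shall find an encounter that raises the energy, and show that other encounters rarely cancel the increase. For a constant $\lambda\in(0,1)$ to be chosen last, put

$$
\rho=Nh^{\beta+1},\qquad L=\lfloor\lambda/\rho\rfloor,\qquad t=Lh,\qquad d=\sqrt t.
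$$

Both $\rho$ and $t$ tend to zero polynomially. The constants below do not depend on $\lambda$.

Take $a=hN^\delta$, with $\delta$ so small that Lemma 3.4 applies, $a=o(d)$, and $(Na^{\beta+1})^2=o(\rho)$. Choose $k>\beta+4$ with $LN^{-k\delta/2}\to0$. Choose $\eta$ as in the proof of Theorem 3.1, and also so that $N^{3\eta}\sqrt t\to0$.

**Step 1 — A two-body encounter.** For a single pair in free space, leapfrog acts on $(\xi,v)=(r/h,v)$ by the map $\psi$ given by

$$
w_n=v_n+\beta/\xi_n,\qquad\xi_{n+1}=\xi_n+w_n,\qquad v_{n+1}=w_n+\beta/\xi_{n+1}.
$$

The energy of the relative motion is $\mathcal E=v^2/4-\beta\log\xi$. Put $\mathcal E'=\mathcal E-\beta^2/(4\xi^2)$. If $\xi_n,w_n>0$, direct computation and the error formula for the trapezoidal rule give

$$
\mathcal E'_{n+1}-\mathcal E'_n=\beta\Big[\frac{w_n}2\Big(\frac1{\xi_n}+\frac1{\xi_{n+1}}\Big)-\log\frac{\xi_{n+1}}{\xi_n}\Big]\in\Big[0,\frac\beta6\Big(\frac{w_n}{\xi_n}\Big)^3\Big]. \tag{3.7}
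$$

Suppose that $\xi_0>0$ and $w_{-1}<0<w_0$. Since $w_n-w_{n-1}=2\beta/\xi_n$, we have $\xi_n\ge c(1+|n|)$ and $|w_n|\le C\log(2+|n|)$. By (3.7) and reversibility, the limits $\mathcal E_{\pm\infty}$ exist, locally uniformly in the initial point.

Take $\xi_{-1}=1$ and let $\xi_0\downarrow0$. Then $\mathcal E_{-\infty}$ stays bounded, while $w_0\sim2\beta/\xi_0$ and $\mathcal E_{+\infty}\ge\mathcal E'_1\to\infty$. We can therefore fix a compact rectangle $Q\subset(0,\infty)\times\mathbb R$, with nonempty interior, on which

$$
w_{-1}<0<w_0,\qquad\mathcal E_n-\mathcal E_{-n}\ge4\quad\text{for all large }n. \tag{3.8}
$$

**Step 2 — One step of the full system.** Call $z$ *regular* if $z\in\mathcal G$ and at most one pair is within distance $2a$. By (3.3) and Lemmas 3.1 and 3.4, the irregular states have $\mu$-measure $o(\rho)$.

For regular $z$, let $u=u_e$ if there is such a pair $e$, and let $u=0$ otherwise. Suppose $u\le u_0:=1/(4+4\beta)$. Along the polygon, $r_e$ changes by at most $|r_e|/4$, and all other pairs stay at least $a$ apart. The quantities $u_e,\Lambda,Y$ change by bounded factors. The error in Lemma 3.3(b) is at most $CN^{-\delta/4}(u^j+N^{-j\delta/2})$. Thus (3.2) gives

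$$
\begin{aligned}
|\tilde H-H-m_N|+|H\circ\Psi-H|&\le Cu^2+o(1),\\
|\tilde H\circ\Psi-\tilde H|&\le Cu^{k+1}+CN^{-k\delta/2}.
\end{aligned} \tag{3.9}
$$

Suppose instead that $(r_e/h,v_e)$ lies in a fixed compact set on which $\xi$ is positive before and after applying $\psi$. The other forces contribute kicks of size $o(1)$, so the polygon of $(r_e/h,v_e)$ is within $o(1)$ of the two-body polygon. In the first identity of (3.2), Lemma 3.3 and the definition of $\mathcal G$ leave only the terms $h^j\mathcal T^e$, up to $o(1)$. These are fixed continuous functions of $(r_e/h,v_e)$. Comparison with the same identity for two bodies gives

$$
H\circ\Psi-H=\mathcal E\circ\psi-\mathcal E+o(1). \tag{3.10}
$$

**Step 3 — Following a tagged pair.** For an ordered pair $e$, let $B_e$ be the set of regular states with $(r_e/h,v_e)\in Q$ and no third particle within $d$ of the pair. These sets are disjoint. By Lemma 3.2(a), their union $B$ satisfies $\mu(B)\ge c\rho$. Define

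$$
g_e=\sum_{e'\cap e=\emptyset}\min(u_{e'},1)^{k+1}\,\mathbf 1\{|r_{e'}|\le1\}.
$$

Let $\theta>0$ be so small that $\theta^{1/(k+1)}$ is less than both $u_0$ and $\min_Q(1+|v|)/\xi$. Write $z_i=\Psi^iz$, and set

$$
B_e^j=\Big\{z\in B_e:\ z_0,\dots,z_{j-1}\text{ are regular},\ \sum_{i<j}g_e(z_i)\le\theta\Big\}.
$$

Let $z\in B_e^j$ with $j\le L$. We follow the pair by induction up to step $j$, writing $\xi_i,v_i,w_i$ for its actual coordinates.

As long as $\xi_i\ge c$ and the pair is $d/2$ away from all other particles, every half-step velocity is $O(N^\eta)$. All displacements are then $O(tN^\eta)=o(d)$, so the pair stays isolated. The relative force exerted on it by the other particles and by $V$ is at most $C|r_e|N^\eta/d^2\le CN^{2\eta}$. This force contributes $O(tN^{2\eta})=o(1)$ to $w_i$ in total. Hence $w_i\ge w_0-o(1)\ge c$, which closes the induction.

It follows that $\xi_i\ge c(1+i)$ and $|v_i|+w_i\le C\log(2+i)$, so

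$$
u_e(z_i)\le C\,\frac{\log(2+i)}{1+i}. \tag{3.11}
$$

The external force adds only $O(tN^{3\eta})=o(1)$ to the sum of the increments (3.7). Moreover, $w_i$ is increasing up to an error $o(1)$. Consequently $(\xi_j,v_j)$ lies in

$$
S=\big\{(\xi,v):\ c\le\xi\le CL(1+|v|),\ |v^2/4-\beta\log\xi|\le C\big\}.
$$

Now choose a constant $n_0$ large, and decrease $\theta$ if necessary. Summing (3.9) with the help of (3.11) and the definition of $B_e^j$, we obtain

$$
|H(z_j)-H(z_{n_0})|\le1\qquad(n_0\le j\le L). \tag{3.12}
$$

The first $n_0$ steps follow $\psi$ up to $o(1)$ and are governed by (3.10). In particular, $|H(z_j)-H(z_0)|\le C$ on $B_e^j$.

**Step 4 — Excluding other encounters.** For fixed $e$, the sets $\Psi^jB_e^j$, $0\le j\le L$, are disjoint. Indeed, the preceding half-step velocity of the pair is negative on $B_e$, and positive at every later step considered.

Let $S_e$ be the set where $(r_e/h,v_e)\in S$ and no third particle is within $2a$ of the pair. Volume preservation and the energy bound give

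$$
\sum_{j=0}^L\int_{B_e^j}F(z_j)\,d\mu\le C\int_{S_e}F\,d\mu\qquad\text{for all }F\ge0. \tag{3.13}
$$

On $S$ we have $\xi^\beta e^{-v^2/4}\le C$ and $\xi\le CL\sqrt{\log L}=o(1/h)$. The section of $S$ at a given $\xi$ has length at most $C/\sqrt{\log(2+\xi)}$. Thus $\iint_S\xi^\beta e^{-v^2/4}\,d\xi\,dv\le CL$, and Lemma 3.1(a) gives

$$
\sum_e\mu\big((r_e/h,v_e)\in S\big)\le C\rho L\le C\lambda.
$$

To estimate $g_e$, integrate first over the momenta outside $e$, and then apply Lemma 3.1(a) with $I=e$. Since $k>\beta$, this yields $\sum_e\int_{S_e}g_e\,d\mu\le C\lambda\rho$.

An irregular state in $S_e\cap\mathcal G$ has two pairs within distance $2a$. Each of them is either $e$ or disjoint from $e$. Repeated use of Lemma 3.1(a) gives

$$
\sum_e\mu(S_e\cap\{\text{irregular}\})\le C(Na^{\beta+1})^2+N^2\mu(\mathcal G^c)=o(\rho).
$$

Apply (3.13) with $F=g_e/\theta+\mathbf 1\{\text{irregular}\}$, and consider the first step at which the conditions defining $B_e^j$ fail. We obtain

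$$
\sum_e\mu(B_e\setminus B_e^{L+1})\le C\lambda\rho/\theta+o(\rho).
$$

By reversibility, the same estimates hold backward in time. Fix $\lambda$ small. The set $B^*\subset B$ of states that satisfy these conditions in both directions then has measure at least $c\rho$.

**Step 5 — The rejection probability.** Let $z\in B^*$ and $n_0\le j\le L-n_0$. By (3.8), (3.10) and (3.12),

$$
H(z_{L-j})-H(z_{-j})\ge4-2-o(1)\ge1.
$$

A trajectory from $B^*$ does not return to $B$ within $L$ steps. The tagged pair is isolated and separating, and the choice of $\theta$ excludes every other pair. The sets $\Psi^{-j}B^*$ are therefore disjoint. Each has measure at least $c\rho$, by the energy bound in Step 3. Hence

$$
R(L)\ge(1-e^{-1})(L-2n_0)\,c\rho\ge c'\lambda.
$$

Since $Lh\to0$, (2.2) completes the proof. ∎

## 4 Examples

Take $V$ quadratic. The table gives the number of force evaluations per unit time needed for vanishing rejection over a fixed integration time. Each entry is both necessary and sufficient, up to a factor $N^{o(1)}$.

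| Ensemble | HMC | SHMC with the best splitting |
|---|---|---|
| orthogonal, $\beta=1$ | $N$ | $N^{1/2}$ |
| unitary, $\beta=2$ | $N^{1/2}$ | $N^{1/3}$ |
| $\beta=3$ | $N^{1/3}$ | $N^{1/4}$ |

The first row is the Dyson example of [13]. The centre of mass oscillates with a period of order $\sqrt N$, so Theorem 3.1 also covers trajectories long enough to move the gas as a whole.

For $3<\beta<4$ the two methods still differ. At any $\alpha\in(1/4,1/\beta)$, the rejection probability vanishes with splitting and does not vanish without it.

The algorithm of [6] applies a Metropolis test after each leapfrog step, so its rejection probability in equilibrium is $R(1)$. For $\beta<3$ and $h=N^{-1/4}$, Theorem 3.2 shows that this probability tends to one. The $N^{-1/4}$ law therefore does not extend to these gases.

**Remark 4.1.** The results concern rejection in equilibrium, as in [3], and do not bound mixing times. Theorem 3.3(ii) bounds rejection away from zero but does not show that it tends to one. For $\beta>3$, we have not proved that the exponent $1/4$ is necessary.

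## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Condition on all positions but one, and call them $y_1,\dots,y_{N-1}$. Let $f$ be the conditional density of the remaining position $x$. Put

$$
P(x)=\prod_l(x-y_l),\qquad J=\int|P(x)|^\beta e^{-NV(x/N)}dx,\qquad \mathcal M(x)=J^{-1}|P(x+4\mathrm i)|^\beta e^{-NV(x/N)}.
$$

The bounds on $W$ give

$$
f(x)\le\mathcal M(x)\prod_{l:\,|x-y_l|\le2}\Big(\frac{\max(|x-y_l|,b)}4\Big)^\beta. \tag{A.1}
$$

We bound $\mathcal M$ by an argument of Bernstein–Walsh type (compare [16]). We have $\frac1{2N}\int_{-N}^N\log|s-y|\,ds\ge\log(N+|y|)-C$ for every real $y$. Jensen's inequality therefore gives

$$
|P(x)|^\beta\le|P(x+4\mathrm i)|^\beta\le\frac JN\big[C(1+|x|/N)\big]^{\beta N}. \tag{A.2}
$$

Since $V$ grows quadratically, $\mathbb P(|x|>sN)\le e^{-sN}$ for $s\ge C$.

Choose a smooth $\Theta$ on $[1,\infty)$ with $v^{1/4}\le\Theta(v)\le v$, equal to $v$ for $v\le v_0$ and to $v^{1/4}$ for $v\ge2v_0$. Let $\tilde V=\Theta(V)$ and $q(x)=J^{-1}|P(x)|^\beta e^{-N\tilde V(x/N)}$. If the constant $v_0$ is large, (A.2) gives $\int q\le2$.

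The function $\tilde V$ has a bounded second derivative and is globally $\frac12$-Hölder. For the Poisson kernel $\mathcal P(s)=4/(\pi(16+s^2))$, symmetrizing in $s$ gives

$$
N\Big|\int\Big[\tilde V\Big(\frac{x+s}N\Big)-\tilde V\Big(\frac xN\Big)\Big]\mathcal P(s)\,ds\Big|\le C\int\frac{\min(s^2,|s|^{1/2})}{s^2}\,ds\le C.
$$

The zeros of $P$ are real, so $\log|P(x+4\mathrm i)|=(\mathcal P*\log|P|)(x)$. Using $\tilde V\le V$ and Jensen's inequality, we find $\mathcal M\le C\,\mathcal P*q$. The kernel $\mathcal P$ changes by a bounded factor under shifts of length at most one. Hence the numbers $\mathcal M_n=\sup_{[n,n+1]}\mathcal M$ satisfy $\sum_{n\in\mathbb Z}\mathcal M_n\le C$.

Let $k_n$ be the number of $y_l$ in $[n-1,n+2]$. For $x\in[n,n+1]$, each of them contributes a factor at most $2^{-\beta}$ to (A.1). Therefore

$$
\int\sum_lg(x-y_l)f(x)\,dx\le C\sum_n\mathcal M_n\,k_n2^{-\beta k_n}\int g(r)\max(|r|,b)^\beta\,dr.
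$$

The sum over $n$ is bounded. Applying this to each particle outside $I$ proves (a).

The same argument shows that $\#\{l:|x-y_l|\le1\}$ has an exponential tail. The largest number of particles in a unit interval is thus $\prec1$. The last term of $\Lambda$ is at most $C\log N$ times that number, and (b) follows.

For later use, take $b=0$ and keep two of the factors in (A.1). For $r,d\le1$ this gives

$$
\int\sum_{l\ne m}\mathbf 1\{|x-y_l|\le r,\ |x-y_m|\le d\}\,f(x)\,dx\le Cr^{\beta+1}d^\beta. \tag{A.3}
$$

∎

*Proof of Lemma 3.2.* Order the particles. Condition on the midpoint $m$ of $x_i,x_{i+1}$ and on all the other particles. The gap $r=x_{i+1}-x_i$ then has density proportional to $r^\beta g(r)$, where $g$ vanishes for $r>x_{i+2}-x_{i-1}$.

The function $g$ is nonincreasing. Indeed, another particle at $y$ contributes the factor $((m-y)^2-r^2/4)^\beta$, and the confining energy increases with $r$ by convexity.

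The expected number of gaps in $dr$ is therefore $r^\beta G(r)\,dr$, with $G$ nonincreasing. Lemma 3.1(a) gives $G\le CN$. By Lemma 3.1(b), on average at least $N/3$ gaps are shorter than some constant. Thus $N/3\le CNr_0^{\beta+1}+CG(r_0)$, and a small constant $r_0$ gives $G\ge cN$ on $(0,r_0]$.

The expected number of gaps in $[\xi_1h,\xi_2h]$ is then at least $cNh^{\beta+1}$. By (A.3), those with a third particle within distance $d$ contribute $O(Nh^{\beta+1}d^\beta)$. This proves (a).

For (b), condition on $x_2,x_5,x_8,\dots$. With probability tending to one, at least $N/10$ of the windows between them have length at most a constant $C_0\ge1$. Each window contains two particles. Since $g$ is nonincreasing, their gap is at most $h$ with probability at least $(h/C_0)^{\beta+1}$, even given all the other windows. The number of such gaps thus dominates a binomial variable whose mean is at least $cNh^{\beta+1}\to\infty$. ∎
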